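# SHARP THRESHOLDS FOR COMPUTING THE JOINT CHOLESKY ESTIMATORS OF COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang (2012) estimates the covariance matrices of $J$ groups of $p$ ordered variables by adding a sparse group LASSO or sparse $l_\infty$ penalty to the normal likelihood of the Cholesky factors. The penalties are convex, and an alternating algorithm is asserted to reach the minimizer. We determine how far this assertion can hold.

Let the LASSO and group parameters be $\lambda=A/\sqrt p$ and $\beta=B/\sqrt p$, with $A$ and $B$ fixed, and let $\kappa$ bound the condition numbers of the sample covariance matrices. An explicit function $\kappa_c$, which falls from infinity to $3+2\sqrt2$, separates three regions for both penalties.

1. If $\kappa<\kappa_c(A+B)$, the stationary point is unique and the algorithm converges to it.
2. If $\kappa_c(A+B)<\kappa<\kappa_c(A)$, local minimizers that are not global can occur, but the minimum can be approximated in polynomial time.
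3. If $\kappa>\kappa_c(A)$, $B>0$ and $J$ may grow, no polynomial time algorithm approximates the minimum or the estimator, unless P = NP.

The hardness persists for normal samples of polynomial size $n\gg p$, unless NP $\subseteq$ BPP. For tuning parameters of order $\sqrt{\log(p)/n}$, the transitions occur when $n$ has order $p\log p$, which is where the sample size condition of Jiang (2012) stops holding.

## LIST OF NOTATIONS

| Symbol | Meaning |
|---|---|
| $\lvert v\rvert_1$, $\lVert v\rVert$, $\lVert v\rVert_q$ | $l_1$, Euclidean and $l_q$ norms of a vector |
| $\lVert M\rVert$, $\lVert M\rVert_F$ | Operator and Frobenius norms of a matrix |
| $\mathrm{cond}(M)$ | Ratio of the largest to the smallest eigenvalue of a positive definite matrix |
| $\mathrm{cut}(\pi)$ | Number of edges whose ends get different signs under $\pi$ |

# CHAPTER 1. Introduction

Covariance matrices often have to be estimated for several related groups, such as the treatment groups of a longitudinal study. A joint estimator lets these groups share information. It also ties their optimization problems together, and we study what this costs.

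## 1.1 Cholesky Decomposition

A positive definite matrix $\Sigma$ has a unique decomposition $T\Sigma T'=D$, with $T$ unit lower triangular and $D$ diagonal. Below the diagonal, row $k$ of $T$ holds the negatives of the coefficients $\phi_{kl}$ in the regression of variable $k$ on its predecessors. The $k$th diagonal entry of $D$ is the residual variance (Pourahmadi 1999). Huang et al. (2006) estimated $(T,D)$ by penalizing the coefficients in the normal likelihood.

## 1.2 Penalties with Group Effect

For $J$ groups, Jiang (2012) penalizes the vector $\phi_{kl}=(\phi^{(1)}_{kl},\dots,\phi^{(J)}_{kl})$ at each position by
$$\lambda|\phi_{kl}|_1+\beta\|\phi_{kl}\|_q .$$
The method is called GL-JMEC when $q=2$ and IL-JMEC when $q=\infty$. All our results hold for both.

# CHAPTER 2. Literature Review

## 2.1 Convexity of Penalized Likelihoods

The normal likelihood is not jointly convex in the regression coefficients and the residual variance. Städler et al. (2010) and Sun and Zhang (2012) gave convex substitutes for a single regression. The closest work to ours is Khare et al. (2019). They pointed out that the objective of Huang et al. (2006) is nonconvex and can be unbounded when $n<p$, and they penalized $D^{-1/2}T$ instead. Yu and Bien (2017) use this parameterization as well. These papers change the estimator, and leave open when the original one can be computed.

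Drton and Richardson (2004) found several modes in the likelihood of seemingly unrelated regressions. Zwiernik et al. (2017) showed that the likelihood of a linear covariance model is concave on a region defined by a factor of two, and that this region typically contains the estimator. Our positive results follow a similar plan. The search over a grid of variances in Theorem 3.2 is a standard device in multiplicative programming; see Goyal and Ravi (2013).

## 2.2 Hardness Results

Huo and Chen (2010) and Chen et al. (2019) proved that penalized estimation is NP-hard for large classes of penalties. In those results the difficulty comes from a nonconvex penalty. Recently, McRae and Zhang (2026) gave sharp landscape conditions for the nonconvex matrix LASSO, and Lin et al. (2026) gave a conditional lower bound in terms of the condition number for sparse least squares. We know of no hardness result for the penalized Cholesky likelihood with a convex penalty.

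## 2.3 Motivation and Significance

Section 2.4 of Jiang (2012) prefers convex penalties to the hierarchical penalty of Guo et al. (2011), whose computation depends on the starting point. Section 3.4 there asserts that alternating between $T$ and $D$ reaches the minimizer. The consistency theorems concern this minimizer. They assume bounded eigenvalues and $(s+p)\log(p)/n\to0$, where $s$ counts the nonzero positions, and their proof uses tuning parameters of order $\sqrt{\log(p)/n}$.

This paper has three objectives.

1. Find the exact range of condition numbers and tuning parameters in which every stationary point is the estimator.
2. Find the exact range in which some polynomial time algorithm approximates the minimum.
3. Show that the obstruction occurs for normal samples with tuning parameters of the usual order.

Chapter 3 states the results, Chapter 4 constructs the examples, and Chapter 5 concludes. Proofs are in the Appendix.

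# CHAPTER 3. Model Description

## 3.1 Penalized Joint Normal Likelihood Function

Let $S^{(1)},\dots,S^{(J)}$ be positive definite $p\times p$ matrices. After division by the sample size, the objective is
$$L(T,D)=\sum_{j=1}^J\Big\{\log|D^{(j)}|+\mathrm{tr}\big(T^{(j)\prime}(D^{(j)})^{-1}T^{(j)}S^{(j)}\big)\Big\}+\sum_{l<k}\big(\lambda|\phi_{kl}|_1+\beta\|\phi_{kl}\|_q\big).$$
We call $(T,D)$ an *$\epsilon$-minimizer* if $L(T,D)\le\min L+\epsilon$.

We speak of *normal samples* when the $nS^{(j)}$ are independent Wishart matrices with $n$ degrees of freedom and scale matrices $\Sigma^{(j)}$. Centering the data only replaces $n$ by $n-1$ and rescales $S^{(j)}$, and rescaling does not affect the estimate of $T$.

The objective splits over rows. Fix a row $k$ and write $\phi_j\in\mathbb R^{k-1}$ for its coefficients in group $j$. Partition the leading $k\times k$ block of $S^{(j)}$ as $\begin{pmatrix}Q_j&c_j\\c_j'&v_j\end{pmatrix}$, and put $b_j=Q_j^{-1}c_j$ and $a_j=v_j-c_j'b_j$. The residual variance is
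$$R_j(\phi_j)=a_j+(\phi_j-b_j)'Q_j(\phi_j-b_j).$$
Minimizing over $D$ gives $Jp+\sum_kF_k$, where
$$F_k(\phi)=\sum_{j=1}^J\big\{\log R_j(\phi_j)+\lambda|\phi_j|_1\big\}+P(\phi),\qquad P(\phi)=\beta\sum_{l<k}\|(\phi_{1l},\dots,\phi_{Jl})\|_q. \tag{3.1}$$
Each $F_k$ is continuous and coercive, so it has a minimizer. The seminorm $P$ does not increase when entries are set to zero. Since $q\ge2$, it satisfies
$$P(\phi)\le\beta\sqrt p\,\|\phi\|_F. \tag{3.2}$$

## 3.2 Computation Issue

For each row, the alternating algorithm repeats two steps.

**Step 1.** Set $\sigma_j=R_j(\phi_j)$ for every $j$.

**Step 2.** Replace $\phi$ by the minimizer of $\sum_j\{R_j(\phi_j)/\sigma_j+\lambda|\phi_j|_1\}+P(\phi)$.

Step 2 is a strictly convex problem, and we assume it is solved exactly. A *stationary point* is a point left unchanged by both steps. Every local minimizer of $L$ is stationary.

## 3.3 Main Results

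For $x>0$, define $\kappa_c(x)>1$ by
$$\sqrt{\kappa_c(x)}+\frac1{\sqrt{\kappa_c(x)}}=\bar x+\frac2{\bar x},\qquad \bar x=\min(x,\sqrt2), \tag{3.3}$$
and set $\kappa_c(0)=\infty$. This function is continuous and nonincreasing. It is asymptotic to $4/x^2$ as $x\to0$, and it equals $3+2\sqrt2$ for $x\ge\sqrt2$.

Below, $\kappa\ge1$ and $A,B\ge0$ are fixed rational numbers, and
$$\lambda=A/\sqrt p,\qquad\beta=B/\sqrt p .$$

**Theorem 3.1.**

(a) *Suppose $\mathrm{cond}(S^{(j)})<\kappa_c\big((\lambda+\beta)\sqrt p\big)$ for all $j$. Then $L$ has exactly one stationary point. It is the global minimizer, and the alternating algorithm converges to it from every starting point.*

(b) *Fix $J\ge1$ and $\kappa>\kappa_c(A+B)$. For all large $p$ there are matrices $\Sigma^{(j)}$ with condition numbers at most $\kappa$ such that, when $S^{(j)}=\Sigma^{(j)}$, the function $L$ has a local minimizer that is not global. The same holds with probability tending to 1 for normal samples from these matrices, if $n/p\to\infty$.*

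Part (a) holds for arbitrary $\lambda,\beta\ge0$. In the setting of Jiang (2012) we have $(\lambda+\beta)\sqrt p\to0$, while the sample condition numbers stay bounded with probability tending to 1. Thus part (a) justifies the algorithm in that setting.

Uniqueness is governed by $A+B$. The next two theorems show that tractability is governed by $A$ alone.

**Theorem 3.2.** *Suppose $\kappa<\kappa_c(A)$. Given matrices $S^{(j)}$ with condition numbers at most $\kappa$, and $0<\epsilon<1$, an $\epsilon$-minimizer can be computed in time polynomial in the input size and $1/\epsilon$. The degree of the polynomial depends on $\kappa$, $A$ and $B$. The conclusion holds for every fixed $\kappa$ if $\beta=0$ or if $J$ is fixed.*

For $c>0$, call an output $(\hat T,\hat D)$ *$c$-accurate* if at least one of the following holds:

- it is a $c\sqrt J$-minimizer of $L$;
- $J^{-1}\sum_j\|\hat T^{(j)}-T_\circ^{(j)}\|_F^2\le c$ for some global minimizer $(T_\circ,D_\circ)$.

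**Theorem 3.3.** *Suppose $\kappa>\kappa_c(A)$ and $B>0$. There is a constant $c=c(\kappa,A,B)>0$ with the following properties.*

(a) *Unless P = NP, no polynomial time algorithm gives a $c$-accurate output for all inputs with $J\le p$ and condition numbers at most $\kappa$.*

(b) *Let $n=n(p)$ be polynomially bounded and computable in polynomial time, with $n/p\to\infty$. Unless NP $\subseteq$ BPP, no randomized polynomial time algorithm gives a $c$-accurate output with probability at least $2/3$ on normal samples, for all $J\le p$ and all $\Sigma^{(j)}$ with condition numbers at most $\kappa$.*

In part (b) we may take $n=\lceil p\log p\rceil$. Then $\lambda$ and $\beta$ are asymptotic to $A\sqrt{\log(p)/n}$ and $B\sqrt{\log(p)/n}$. Hence no general computational guarantee is available once $p\log(p)/n\to0$ is relaxed to $p\log(p)/n=O(1)$.

The hardness comes from joint estimation. Separate estimation is tractable for every fixed $\kappa$, whereas any fixed $B>0$, however small, makes the problem hard above $\kappa_c(A)$.

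# CHAPTER 4. Examples

## 4.1 A Group with Two Wells

Fix $\Lambda>0$ and $\kappa>\kappa_c(\Lambda)$. For $0<x\le1$ and $0<r<1$, put
$$M(x,r)=\begin{pmatrix}x^2&rx\\rx&1\end{pmatrix},\qquad m(r)=\sup_{z>0}\frac{-\log(1-2rz+z^2)}{z}.$$
For a positive definite $2\times2$ matrix, $\sqrt{\mathrm{cond}}+1/\sqrt{\mathrm{cond}}=\mathrm{tr}/\sqrt{\det}$. For $M(x,r)$ this quantity is $(x+1/x)/\sqrt{1-r^2}$. Therefore $\mathrm{cond}\,M=\kappa_c(\Lambda)$ at $x=\bar\Lambda/\sqrt2$ and $r=1/\sqrt2$.

By Lemma A.2, $m(r)\to\sqrt2$ as $r\downarrow1/\sqrt2$. We can thus choose a rational $x$ slightly below $\bar\Lambda/\sqrt2$, and then a rational $r_0$ slightly above $1/\sqrt2$, such that
$$\mathrm{cond}\,M(x,r_0)<\kappa,\qquad \mu:=x\,m(r_0)<\Lambda .$$
Write $m=m(r_0)$ and
$$f_r(z)=\log(1-2rz+z^2)+m|z| .$$
Lemma A.2 shows that $f_{r_0}$ has exactly two minimizers, $0$ and $z_*>0$. Fix $\gamma>0$ small enough for that lemma, and such that $\mathrm{cond}\,M(x,r)<\kappa$ whenever $|r-r_0|\le\gamma$.

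We now spread this function over the last row of a $p\times p$ matrix. Let $\lambda_*=\Lambda/\sqrt p$. The *common block* consists of $k_0$ of the first $p-1$ coordinates, where
$$\mu\le\lambda_*\sqrt{k_0}=\mu+o(1).$$
This is possible for large $p$ because $\mu<\Lambda$. Let $\xi_0$ be the indicator vector of the block, normalized to unit length.

Take vectors $\theta^+,\theta^-\in\mathbb R^{p-1}$ that vanish on the common block and have norm at most $\sqrt3\rho$. Define
$$z(\phi)=x\,\xi_0'\phi,\qquad \varphi(z)=\frac zx\,\xi_0+\theta^-+\frac z{z_*}(\theta^+-\theta^-),\qquad w(\phi)=\phi-\varphi(z(\phi)).$$
Let $\Sigma$ be the symmetric matrix for which, with $t=(-\phi',1)'$,
$$t'\Sigma t=R(\phi):=1-2r\,z(\phi)+z(\phi)^2+\|w(\phi)\|^2 . \tag{4.1}$$

When $\theta^\pm=0$, this matrix, call it $\Sigma_0$, is orthogonally similar to $M(x,r)\oplus I$. It has the same condition number as $M(x,r)$, since the diagonal entry 1 lies between the eigenvalues of $M(x,r)$. In general $\Sigma=(I+E)'\Sigma_0(I+E)$ with $\|E\|\le\sqrt3\rho(1+2/z_*)$.

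Fix $\rho>0$ so small that $\mathrm{cond}(\Sigma)$ is at most a constant below $\kappa$ for all $|r-r_0|\le\gamma$. The eigenvalues of $\Sigma$ are then bounded away from zero and infinity.

The two *wells* and their *centers* are
$$W^-=\{\phi:z(\phi)\le z_*/2\},\quad W^+=\{\phi:z(\phi)\ge z_*/2\},\qquad \varphi^-=\varphi(0),\quad\varphi^+=\varphi(z_*).$$
Outside the common block, $\varphi^\pm$ equals $\theta^\pm$. So the choice of a well decides which other coefficients the group uses.

## 4.2 Groups Built from a Graph

Encoding a cut by weakly coupled double wells is a familiar idea in nonconvex optimization. Here the group penalty supplies the coupling.

Take $\Lambda=A$, so that $\lambda_*=\lambda$. Let a graph have $N$ vertices and maximum degree 3. Set
$$p=N^2,\qquad \delta=\tfrac12(1-\mu^2/A^2),\qquad k_1=\lfloor\delta p/(6N)\rfloor .$$

Give every vertex three slots. Each slot has a *plus block* and a *minus block* of $k_1$ coordinates outside the common block. An edge occupies one slot at each end, and we identify the plus block of either slot with the minus block of the other. Apart from these identifications, all blocks are disjoint. They fit for large $N$, since $k_0+6Nk_1\le p-1$.

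There are two kinds of groups, all using the same common block.

- **Vertex groups.** Vertex $i$ has the matrix (4.1), with a parameter $r$ shared by all vertices. Its vector $\theta_i^\pm$ is $\rho$ times the sum of the normalized indicators of its three plus or minus blocks, respectively.
- **Anchor groups.** Another $KN$ groups have $\theta^\pm=0$ and parameter $r_1=r_0+\gamma$. The constant $K$ is chosen later.

Thus $J=(K+1)N$. By Lemma A.2, $f_{r_1}$ has a unique minimizer $z_1>0$. For $\pi\in\{+,-\}^N$, let $\Phi(\pi)$ be the array that places vertex $i$ at its center $\varphi_i^{\pi_i}$ and every anchor at $(z_1/x)\xi_0$.

We compute $P(\Phi(\pi))$. Outside the common block, count in units of $\beta\rho\sqrt{k_1}$.

- An unused slot contributes 1.
- The two ends of an uncut edge use different blocks and contribute 2.
- The two ends of a cut edge use the same block and contribute $2^{1/q}$.

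The total is $\beta\rho\sqrt{k_1}\,\{3N-(2-2^{1/q})\,\mathrm{cut}(\pi)\}$.

For $q=2$, the common block contributes $\beta\sqrt{k_0}\,x^{-1}(KNz_1^2+N_+z_*^2)^{1/2}$, where $N_+$ counts the plus signs. As $\pi$ varies, this changes by at most $C_1\sqrt{N/K}$, where $C_1=Bz_*^2/(2xz_1)$. For $q=\infty$ its contribution is $O(1)$.

Put $C_2=(2-2^{1/q})\rho B\sqrt{\delta/6}>0$. For any two assignments $\pi$ and $\pi^\circ$,
$$P(\Phi(\pi))-P(\Phi(\pi^\circ))\ \ge\ \frac{C_2}{\sqrt N}\{\mathrm{cut}(\pi^\circ)-\mathrm{cut}(\pi)\}-C_1\sqrt{N/K}-o(\sqrt N). \tag{4.2}$$
Neither $C_1$ nor $C_2$ depends on $K$.

# CHAPTER 5. Conclusion

Convex penalties do not by themselves make the joint Cholesky estimators computable. One function $\kappa_c$ gives both the limit of the alternating algorithm's guarantee and, under standard complexity assumptions, the limit of all polynomial time algorithms. Condition numbers below $3+2\sqrt2$ are safe for every choice of tuning parameters, and no larger constant has this property.

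The lower bound concerns these particular estimators. It does not say that covariance estimation is hard, and it does not apply to the convex reparameterizations of Section 2.1. The hard examples use a growing number of groups and a row with order $p$ nonzero coefficients. We have not settled the cases of equality in the thresholds, or the exact complexity boundary when $\beta\sqrt p$ is unbounded.

# APPENDIX A

## A.1 Three Lemmas

The first lemma is in the spirit of Wielandt's inequality, but it also uses the size of the gradient. We use the notation of Section 3.1 and drop the group index.

**Lemma A.1.** *Let $S$ be the positive definite $k\times k$ block, and let $g=-\nabla\log R(\phi)=2Q(b-\phi)/R(\phi)$. Suppose that $g'\phi\ge0$, $\|g\|\le\Lambda$ and $\mathrm{cond}(S)<\kappa_c(\Lambda)$. Then $R(\phi)<2a$.*

**Proof.** Write $R=R(\phi)$ and suppose $\varrho:=R/a\ge2$. Then $\phi\ne b$, so $g\neq0$.

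Let $t=(-\phi',1)'$ and $h=St/R$. The first $k-1$ entries of $h$ form $g/2$. Since $t'h=1$, its last entry is $\tau=1+g'\phi/2\ge1$.

Let $e$ be the last coordinate vector and $\Omega=S^{-1}$. As $\Omega h=t/R$, we have
$$e'\Omega e=1/a,\qquad e'\Omega h=h'\Omega h=1/R .$$
The vector $y=h-\tau e$ is orthogonal to $e$ and has length $Y=\|g\|/2$. Let $M$ be the compression of $a\Omega$ to the orthonormal pair $e$, $y/Y$. Then
$$M_{11}=1,\qquad M_{22}=\frac{\tau^2-(2\tau-1)/\varrho}{Y^2}\ge\frac{1-1/\varrho}{Y^2},\qquad \det M=\frac{\varrho-1}{\varrho^2Y^2}.$$
The inequality holds because the numerator increases in $\tau\ge1$. For the determinant, note that $(e,y)$ and $(e,h)$ have the same Gram determinant with respect to $\Omega$.

Using $\varrho\ge2$ and $\|g\|\le\Lambda$,
$$\frac{\mathrm{tr}\,M}{\sqrt{\det M}}\ge\frac{\varrho Y}{\sqrt{\varrho-1}}+\frac{\sqrt{\varrho-1}}{Y}\ge2Y+\frac1Y=\|g\|+\frac2{\|g\|}\ge\bar\Lambda+\frac2{\bar\Lambda}.$$
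By (3.3), $\mathrm{cond}(S)\ge\mathrm{cond}(M)\ge\kappa_c(\Lambda)$, a contradiction. ∎

**Lemma A.2.** *Let $1/\sqrt2<r_0<1$ and $m=m(r_0)$. Then $2r_0<m\le(1-r_0^2)^{-1/2}$. The function $f_{r_0}$ is nonnegative and has exactly two zeros, $0$ and some $z_*>0$.*

*Let $\omega^-(r)$ and $\omega^+(r)$ be the minima of $f_r$ over $z\le z_*/2$ and $z\ge z_*/2$. For sufficiently small $\gamma$ and $|r-r_0|\le\gamma$:*

1. *$\sup_z|f_r(z)-f_{r_0}(z)|\le C|r-r_0|$ for a constant $C$;*
2. *$\omega^-(r)=0$, $\omega^+(r)$ has the sign of $r_0-r$, and $f_r(z_*/2)>\max\{0,\omega^+(r)\}$;*
3. *$f_{r_0+\gamma}$ has a unique minimizer $z_1$, and $z_1>0$.*

**Proof.** The ratio defining $m(r_0)$ is $2r_0+(2r_0^2-1)z+O(z^2)$ near zero, and it is negative for $z>2r_0$. Its supremum therefore exceeds $2r_0$ and is attained at some $z_*>0$. The upper bound on $m$ follows from
$$\Big|\frac{d}{dz}\log(1-2rz+z^2)\Big|=\frac{2|z-r|}{(z-r)^2+1-r^2}\le(1-r^2)^{-1/2}.$$
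By the definition of $m$, we have $f_{r_0}\ge0$ on $z>0$ and $f_{r_0}(z_*)=0$. For $z<0$ we have $f_{r_0}(z)\ge m|z|$.

The positive critical points of $f_r$ solve a quadratic equation. Two positive global minimizers would have a third critical point between them, so there is at most one. This identifies the zeros of $f_{r_0}$.

Next, $\partial_rf_r(z)=-2z/(1-2rz+z^2)$. It is negative for $z>0$, and its absolute value is at most both $1/(1-r)$ and $2|z|/(1-r^2)$. The first bound gives statement 1.

Because $m>2r_0$, we have $f_{r_0}(z)\ge c'|z|$ on $z\le z_*/2$ for some $c'>0$. The second bound then gives $\omega^-(r)=0$ for small $\gamma$. The sign of $\omega^+(r)$ follows from monotonicity in $r$. The last claim of statement 2 follows from statement 1 and $f_{r_0}(z_*/2)>0$.

Finally, $\omega^+(r_0+\gamma)<0$. Thus every minimizer of $f_{r_0+\gamma}$ is positive, and so there is only one. ∎

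**Lemma A.3.** *Consider groups of the form (4.1), with $p\to\infty$, $|r-r_0|\le\gamma$ and $\lambda_*(|\theta^+|_1+|\theta^-|_1)=o(1)$. Let $H$ be continuous, with*
$$\sup_\phi\big|H(\phi)-\log R(\phi)-\lambda_*|\phi|_1\big|=o(1),$$
*and put $h^\pm=\min_{W^\pm}H$.*

1. *$H(\phi)\ge f_r(z(\phi))-o(1)$ for all $\phi$, and $h^\pm=\omega^\pm(r)+o(1)$.*
2. *If $r\to r_0$, $\phi\in W^\pm$ and $H(\phi)\le h^\pm+o(1)$, then $\|\phi-\varphi^\pm\|\to0$.*
3. *If $r=r_0+\gamma$ and $H(\phi)\le\min H+o(1)$, then $\|\phi-\varphi(z_1)\|\to0$.*

*These conclusions are uniform over any family for which the hypotheses are uniform.*

**Proof.** Write $z=z(\phi)$. Since $\lambda_*|\phi|_1\ge\lambda_*\sqrt{k_0}\,|\xi_0'\phi|\ge m|z|$,
$$H(\phi)\ge f_r(z)+\log\Big(1+\frac{\|w(\phi)\|^2}{1-2rz+z^2}\Big)-o(1). \tag{A.1}$$
Also $H(\varphi(z))=f_r(z)+o(1)$, uniformly for bounded $z$. Together these prove statement 1.

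In statement 2, (A.1) and Lemma A.2 give $f_{r_0}(z)\to0$. As $f_{r_0}$ is continuous and coercive, $z$ tends to its only zero in the given well. Then (A.1) forces $w(\phi)\to0$, and $\phi=\varphi(z)+w(\phi)$ gives the claim. Statement 3 follows in the same way from the uniqueness of $z_1$. ∎

## A.2 Proof of Theorems

We use two standard facts about an $n\times p$ standard normal matrix $Z$ with $n\ge p$ (Davidson and Szarek 2001). First, $E\|Z\|\le\sqrt n+\sqrt p$. Second, with probability at least $1-2e^{-2p}$, all singular values of $Z/\sqrt n$ lie in $[1-\eta,1+\eta]$, where $\eta=3\sqrt{p/n}$.

For a normal sample write $S=\Sigma^{1/2}Z'Z\Sigma^{1/2}/n$. If $n/p\to\infty$, then on this event
$$\sup_{t\ne0}|\log t'St-\log t'\Sigma t|=o(1). \tag{A.2}$$

**Proof of Theorem 3.1(a).** Fix a row and write $F=F_k$. At a stationary point, the vectors $g_j=-\nabla\log R_j(\phi_j)$ satisfy
$$g_j=\lambda u_j+\beta\zeta_j .$$
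Here $u_j$ is a subgradient of $|\cdot|_1$ at $\phi_j$, and $(\zeta_{1l},\dots,\zeta_{Jl})$ is a subgradient of $\|\cdot\|_q$ at $(\phi_{1l},\dots,\phi_{Jl})$.

Setting one entry to zero does not increase either norm, so $u_{jl}\phi_{jl}\ge0$ and $\zeta_{jl}\phi_{jl}\ge0$. Since $q\ge2$, we have $\sum_j\zeta_{jl}^2\le1$ for each $l$. Consequently
$$g_j'\phi_j\ge0,\qquad\|g_j\|\le\lambda\sqrt p+\beta\|\zeta_j\|,\qquad\sum_j\|\zeta_j\|^2\le p. \tag{A.3}$$
In particular $\|g_j\|\le(\lambda+\beta)\sqrt p$. Passing to a principal submatrix does not increase the condition number, so Lemma A.1 gives $R_j(\phi_j)<2a_j$ for all $j$.

Put $y_j=\|Q_j^{1/2}(\phi_j-b_j)\|/\sqrt{a_j}$, so that $\log R_j=\log a_j+\log(1+y_j^2)$. Define
$$\psi(y)=\begin{cases}\log(1+y^2),&0\le y\le1,\\ \log2+y-1,&y\ge1.\end{cases}$$
This function is increasing and convex, and it is strictly convex on $[0,1]$. It satisfies $\psi(y)\ge\log(1+y^2)$, because the latter is concave on $[1,\infty)$.

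Replace every $\log(1+y_j^2)$ in $F$ by $\psi(y_j)$. The resulting function $\tilde F$ is convex. On the open set where all $y_j<1$, it is strictly convex and equal to $F$. Every stationary point of $F$ lies in this set, so it is the unique minimizer of $\tilde F$. A global minimizer of $F$ exists and is stationary. Hence it is the only stationary point.

Let $\mathcal M$ denote one round of the algorithm. This map is continuous. The inequality $\log R\le\log\sigma+R/\sigma-1$ shows that $F(\mathcal M\phi)\le F(\phi)$, with equality only if $\mathcal M\phi=\phi$. The iterates stay in a compact set, and every limit point $\bar\phi$ satisfies $F(\mathcal M\bar\phi)=F(\bar\phi)$. Thus every limit point is the unique stationary point. ∎

**Proof of Theorem 3.1(b).** Use Section 4.1 for group 1, with $\Lambda=A+B$, $\theta^\pm=0$ and $r=r_0-\gamma$. Give all other groups the identity matrix. Put $H(\phi_1)=\log R_1(\phi_1)+(\lambda+\beta)|\phi_1|_1$, where $R_1$ is computed from $S^{(1)}$.

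For samples, work on the event that (A.2) holds in all groups. Then $\log R_j\ge-o(1)$ for $j\ge2$, and $P(\phi)\ge\beta|\phi_1|_1$. Therefore
$$F_p(\phi)\ge H(\phi_1)-o(1),\qquad F_p(\phi_1,0,\dots,0)=H(\phi_1)+o(1).$$
By Lemma A.3, the minimum of $F_p$ subject to $\phi_1\in W^\pm$ is $\omega^\pm(r)+o(1)$. On the common boundary of the wells, $F_p\ge f_r(z_*/2)-o(1)$.

Lemma A.2 gives $f_r(z_*/2)>\omega^+(r)>\omega^-(r)$. So the minimizer over $W^+$ is interior and is not global. Adding global minimizers for the other rows, and the corresponding residual variances, gives the required local minimizer of $L$. ∎

**Proof of Theorem 3.2.** Choose $\delta_0>0$ with $\kappa<\kappa_c(A+\delta_0)$, and put $\nu=\lfloor B^2/\delta_0^2\rfloor$. Fix a row and a global minimizer $\phi^\circ$ of $F=F_k$.

By (A.3), the set $I^\circ=\{j:\beta\|\zeta_j\|>\delta_0\}$ has at most $\nu$ elements. For $j\notin I^\circ$ we have $\|g_j\|\le A+\delta_0$, so Lemma A.1 gives $y_j<1$.

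Replacing $\phi_j^\circ$ by zero does not increase the penalty. Hence, for every $j$,
$$a_j\le R_j(\phi_j^\circ)\le v_j\le\kappa a_j,\qquad\|\phi_j^\circ\|^2\le\kappa .$$

Let $\tau=\epsilon/\{2p(\nu+1)\}$. Enumerate all sets $I$ of at most $\nu$ groups. For each $j\in I$, enumerate the values $\sigma_j=a_j(1+\tau)^i$ with $0\le i\le\lceil\log\kappa/\log(1+\tau)\rceil$. For each choice form
$$G(\phi)=\sum_{j\notin I}\{\log a_j+\psi(y_j)\}+\sum_{j\in I}\Big\{\log\sigma_j+\frac{R_j(\phi_j)}{\sigma_j}-1\Big\}+\lambda\sum_j|\phi_j|_1+P(\phi).$$
Every such $G$ is convex and satisfies $G\ge F$. One choice has $I=I^\circ$ and $R_j(\phi_j^\circ)\le\sigma_j\le(1+\tau)R_j(\phi_j^\circ)$ for $j\in I$. For this choice, $G(\phi^\circ)\le F(\phi^\circ)+\nu\tau$.

There are polynomially many choices. Each $G$ can be minimized over $\{\max_j\|\phi_j\|^2\le\kappa\}$ to accuracy $\epsilon/(4p)$ in polynomial time by the ellipsoid method (Grötschel et al. 1988). The best candidate is within $\epsilon/p$ of $\min F$. Summing over rows proves the first assertion.

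If $J$ is fixed, take $\nu=J$ and let $I$ contain all groups. If $\beta=0$, do this for each group separately, with $\epsilon/J$ in place of $\epsilon$. ∎

**Proof of Theorem 3.3.** We use the following published result. Maximum cut is APX-complete on graphs of maximum degree 3 (Alimonti and Kann 2000). By the PCP theorem (Arora et al. 1998), there is therefore an $\epsilon_0>0$ for which it is NP-hard to find, in such a graph with $N$ vertices, a cut within $\epsilon_0N$ of the maximum. The additive form follows because the maximum cut is at least $N/4$ once isolated vertices are removed.

Note that $A>0$, since $\kappa>\kappa_c(A)$. In the construction of Section 4.2, choose $K$ and then $c$ so that
$$\frac{C_1}{\sqrt K}\le\frac{C_2\epsilon_0}4,\qquad c\sqrt{K+1}\le\frac{C_2\epsilon_0}4,\qquad\frac{27c(K+1)}{z_*^2}\le\frac{\epsilon_0}4. \tag{A.4}$$

Suppose the algorithm in the theorem exists. Given a graph, build the groups of Section 4.2 for every $r\in N^{-1}\mathbb Z$ with $|r-r_0|\le\gamma$. In part (a), run the algorithm on the matrices themselves. In part (b), run it on normal samples from them.

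From the last rows $\phi$ of each output, define $\pi_i(\phi)=+$ if $z(\phi_i)\ge z_*/2$, and $\pi_i(\phi)=-$ otherwise. Return the largest of the resulting cuts.

We show that one value of $r$ gives a cut within $\epsilon_0N$ of the maximum. All error terms below are uniform over graphs as $N\to\infty$. Write
$$H_j(\phi_j)=\log R_j(\phi_j)+\lambda|\phi_j|_1,\qquad F:=F_p=\sum_jH_j+P .$$
Lemma A.3 applies to every group, since $\lambda|\theta_i^\pm|_1=3\rho\lambda\sqrt{k_1}=O(N^{-1/2})$. In part (b) this requires (A.2), which holds in all groups with probability tending to 1. For vertex $i$, put $h_i^\pm=\min_{W^\pm}H_i$ and $\Delta_i=h_i^+-h_i^-$.

*Step 1: balancing the wells.* We claim that there is a nonrandom grid value $r=r_N\to r_0$ for which, with probability tending to 1,
$$\sum_{i=1}^N|\Delta_i|\le N^{1/4}. \tag{A.5}$$

In part (b), let $\chi$ denote truncation to $[1-\eta,1+\eta]$. With $t=(-\phi',1)'$, define for each vertex group
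$$\tilde H(\phi)=\log t'\Sigma t+2\log\chi\Big(\frac{\|Z\Sigma^{1/2}t\|}{\sqrt n\,\|\Sigma^{1/2}t\|}\Big)+\lambda|\phi|_1 .$$
This equals $H$ on the singular value event, and it satisfies the hypotheses of Lemma A.3 for every $Z$. In part (a), set $\tilde H=H$. Let $\tilde\Delta_i$ be the corresponding difference of the two well minima.

The vertex matrices differ only by permutations of coordinates outside the common block. Thus the $\tilde\Delta_i$ have the same mean $\bar\Delta(r)$.

For large $N$ we have $\eta\le1/2$, so each $\tilde H(\phi)$ is a $4/\sqrt n$-Lipschitz function of $Z$ in Frobenius norm. Hence $\tilde\Delta_i$ is $8/\sqrt n$-Lipschitz. The Gaussian Poincaré inequality gives
$$E|\tilde\Delta_i-\bar\Delta(r)|\le8/\sqrt n\le8/N,$$
because $n\ge p=N^2$. In part (a) this deviation is zero.

The matrix $\Sigma$ is affine in $r$, with bounded derivative and with eigenvalues bounded away from zero and infinity. So $\Sigma^{1/2}$ is Lipschitz in $r$ in operator norm. Changing $r$ to $r'$ therefore changes $\tilde H$ by at most $C(1+\|Z\|/\sqrt n)|r-r'|$, uniformly in $\phi$. It follows that $\bar\Delta$ is Lipschitz, with a constant independent of $N$.

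By Lemma A.3, $\bar\Delta(r)\to\omega^+(r)$, and by Lemma A.2 this limit changes sign at $r_0$. Hence $\bar\Delta$ has a zero tending to $r_0$. At a nearest grid point $r_N$ we have $|\bar\Delta(r_N)|=O(1/N)$, and so $E\sum_i|\tilde\Delta_i|=O(1)$. Markov's inequality proves (A.5).

From now on take $r=r_N$, and work on the event where (A.2) and (A.5) hold. Put
$$H_0=\sum_{\text{vertices }i}h_i^-+\sum_{\text{anchors }j}\min H_j .$$

*Step 2: an upper bound for the minimum.* Let $\pi^\circ$ be a maximum cut. Place each vertex $i$ at a minimizer of $H_i$ over $W^{\pi_i^\circ}$, and each anchor at a minimizer of its $H_j$. By Lemma A.3, this array is at Frobenius distance $o(\sqrt N)$ from $\Phi(\pi^\circ)$. By (3.2) and (A.5),
$$\min F\le H_0+P(\Phi(\pi^\circ))+o(\sqrt N). \tag{A.6}$$

*Step 3: a near minimizer gives a large cut.* Suppose $F(\phi)\le\min F+c\sqrt J$, and let $\pi=\pi(\phi)$. Define the excess of vertex $i$ as $H_i(\phi_i)-h_i^{\pi_i}$, and the excess of anchor $j$ as $H_j(\phi_j)-\min H_j$. These are nonnegative. If $\mathcal E$ is their sum, (A.5) gives
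$$F(\phi)\ge H_0+\mathcal E+P(\phi)-N^{1/4}. \tag{A.7}$$

By (3.2), $P(\Phi(\pi^\circ))=O(\sqrt N)$. So (A.6) and (A.7) imply $\mathcal E=O(\sqrt N)$. Thus only $O(N^{3/4})$ groups have excess above $N^{-1/4}$. By Lemma A.3, every other group is within $o(1)$ of its position in $\Phi(\pi)$.

Set the coefficients of the exceptional groups to zero, and call the result $\tilde\phi$. The positions in $\Phi(\pi)$ have bounded norms, so $\|\tilde\phi-\Phi(\pi)\|_F=o(\sqrt N)$. Therefore
$$P(\phi)\ge P(\tilde\phi)\ge P(\Phi(\pi))-o(\sqrt N).$$
Combining this with (A.6) and (A.7), we obtain
$$P(\Phi(\pi))-P(\Phi(\pi^\circ))\le c\sqrt J+o(\sqrt N).$$
Now (4.2) and (A.4) give
$$\mathrm{cut}(\pi^\circ)-\mathrm{cut}(\pi)\le\{\epsilon_0/2+o(1)\}N. \tag{A.8}$$
A $c\sqrt J$-minimizer of $L$ is within $c\sqrt J$ of the minimum in each row. So (A.8) covers the first kind of accurate output.

*Step 4: an output near the estimator gives a large cut.* Suppose $\sum_j\|\phi_j-\phi_j^\circ\|^2\le cJ$, where $\phi^\circ$ minimizes $F$. Step 3 applies to $\phi^\circ$. In particular, $z(\phi_i^\circ)$ is within $o(1)$ of $0$ or $z_*$ for all but $o(N)$ vertices.

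For such a vertex, $\pi_i(\phi)\ne\pi_i(\phi^\circ)$ forces $\|\phi_i-\phi_i^\circ\|\ge z_*/3$, because $x\le1$. The two assignments thus differ at no more than $9cJ/z_*^2+o(N)$ vertices. Each such vertex changes the cut by at most 3. By (A.4) and (A.8), the cut given by $\phi$ is within $\{3\epsilon_0/4+o(1)\}N$ of the maximum.

*Step 5: conclusion.* The reduction calls the algorithm $O(N)$ times on inputs of polynomial size, with $J\le p$ for large $N$. Small graphs are handled by enumeration.

Only inverse polynomial precision is needed. Entrywise errors of at most $p^{-4}$ change $F$ by $o(1)$ uniformly, and they preserve the strict bound on the condition numbers of the constructed matrices. The fixed constants and the normal samples can be generated to this precision in polynomial time.

In part (a) the reduction is deterministic, so P = NP. In part (b) it succeeds with probability at least $2/3-o(1)$. Repeating it and keeping the largest cut raises this probability, so NP $\subseteq$ BPP. ∎

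# Bibliography

[1] ALIMONTI, P. and KANN, V. (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* **237**, 123-134.

[2] ARORA, S., LUND, C., MOTWANI, R., SUDAN, M. and SZEGEDY, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM* **45**, 501-555.

[3] CHEN, Y., YE, Y. and WANG, M. (2019). Approximation hardness for a class of sparse optimization problems. *J. Mach. Learn. Res.* **20**.

[4] DAVIDSON, K.R. and SZAREK, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317-366.

[5] DRTON, M. and RICHARDSON, T.S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika* **91**, 383-392.

[6] GOYAL, V. and RAVI, R. (2013). An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Oper. Res. Lett.* **41**, 191-196.

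[7] GRÖTSCHEL, M., LOVÁSZ, L. and SCHRIJVER, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[8] GUO, J., LEVINA, E., MICHAILIDIS, G. and ZHU, J. (2011). Joint estimation of multiple graphical models. *Biometrika* **98**, 1-15.

[9] HUANG, J., LIU, N., POURAHMADI, M. and LIU, L. (2006). Covariance matrix selection and estimation via penalised normal likelihood. *Biometrika* **93**, 85-98.

[10] HUO, X. and CHEN, J. (2010). Complexity of penalized likelihood estimation. *J. Stat. Comput. Simul.* **80**, 747-759.

[11] JIANG, X. (2012). *Joint Estimation of Covariance Matrix via Cholesky Decomposition*. Ph.D. thesis, National University of Singapore.

[12] KHARE, K., OH, S.-Y., RAHMAN, S. and RAJARATNAM, B. (2019). A scalable sparse Cholesky based approach for learning high-dimensional covariance matrices in ordered data. *Mach. Learn.* **108**, 2061-2086.

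[13] LIN, H., MIRROKNI, V. and WOODRUFF, D.P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

[14] McRAE, A.D. and ZHANG, R.Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[15] POURAHMADI, M. (1999). Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. *Biometrika* **86**, 677-690.

[16] STÄDLER, N., BÜHLMANN, P. and VAN DE GEER, S. (2010). $l_1$-penalization for mixture regression models. *Test* **19**, 209-256.

[17] SUN, T. and ZHANG, C.-H. (2012). Scaled sparse linear regression. *Biometrika* **99**, 879-898.

[18] YU, G. and BIEN, J. (2017). Learning local dependence in ordered data. *J. Mach. Learn. Res.* **18**.

[19] ZWIERNIK, P., UHLER, C. and RICHARDS, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Stat. Soc. B* **79**, 1269-1292.
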